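\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\hr}{\widehat{r}}

\title{Estimation of Multi-Item Auction Models with Poisson Bids\\ from Winners and Highest Clearing Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study auctions that sell $m$ different goods at once to $k$ asymmetric bidders and reveal only the winners and the prices. Each bidder submits an independent Poisson list of unit-demand bids, whose entries may be arbitrarily dependent across goods, and the goods are sold at their highest market-clearing prices. For one item this is the first-price auction. Assuming only that ties have probability zero, we prove that such records identify the entire $m$-dimensional bid distribution of every bidder, and that prices alone identify the aggregate.

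When the entries of a bid and their differences have bounded densities, we also give finite-sample guarantees. Every bidder's demand at typical prices can be learned to error $\eps$ from a number of auctions that is logarithmic in $k$ and polynomial in $m$, the market size, the density bound and $1/\eps$. Aggregate demand for the goods that sell out can be learned from prices alone with dependence $\tilde O(\eps^{-4})$ on the error, and the exponent $4$ is optimal among bounds polynomial in the other parameters. The full bid distributions can be learned with a sample size exponential in the market size. Our estimators solve convex programs, and they run in polynomial time when each bid names a bounded number of goods.
\end{abstract}

\section{Introduction}

The public record of an auction often says who won, what was paid, and nothing else. For a single item this is enough. Athey and Haile~\cite{AH02} showed that winners and prices identify the bid distributions of independent asymmetric bidders. Cherapanamjeri, Daskalakis, Ilyas and Zampetakis~\cite{CDIZ22} gave estimators with finite-sample guarantees.

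Many markets, however, sell several substitute goods together. The analyst then needs to know how bidders trade one good against another, which is described by a joint distribution in $m$ dimensions. Recovering it from outcomes is a form of the classical simultaneity problem. Prices and quantities are produced by the same hidden bids, and one price can be a signed sum of entries from many of them. The usual remedy is an instrument that moves prices from outside the market.

In this paper we show that no instrument is needed in the following model. The supply is the same in every auction. Each bidder submits a list of unit-demand bids, as in a product-mix auction~\cite{Kle10}. The lists are independent Poisson processes with unknown, bidder-specific intensity measures, which we call the \emph{bid distributions}. The auctioneer chooses an assignment of maximum total bid and charges the highest prices that clear the market. This is the multi-item form of last-accepted-bid pricing and of the Dutch auction~\cite{MG06}. We observe the prices and the number of units of each good that each bidder won. We obtain the following results.

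\begin{itemize}
\item[$\blacktriangleright$] If ties have probability zero, the law of a record determines every bidder's bid distribution, and the law of the prices determines their sum (Theorem~\ref{thm:ident}). We need no densities, no support conditions and no independence across goods, and the market may be arbitrarily thin. The proof gives an explicit inversion formula (Lemma~\ref{lem:winner}), which for one item is the hazard formula behind the first-price estimator of~\cite{CDIZ22}.

\item[$\blacktriangleright$] Suppose that the entries of a bid and their differences have densities at most $\kappa$. Let $N$ bound both the number of units and the expected number of bids. Theorem~\ref{thm:eff} estimates every bidder's demand function, to root-mean-square error $\eps$ under the price distribution, from $\mathrm{poly}(m,N,\kappa,1/\eps)\log(2k)$ auctions. So the sample size suffers no curse of dimensionality. Theorem~\ref{thm:full} estimates the whole bid distributions in Kolmogorov distance. Its sample size is exponential in the market size, which is unavoidable.

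\item[$\blacktriangleright$] Under the same assumptions, Theorem~\ref{thm:agg} estimates aggregate demand for the goods that sell out from $\mathrm{poly}(m,N,\kappa)\,\tilde O(\eps^{-4})$ price vectors. Theorem~\ref{thm:lb} shows that no bound of this form has a smaller exponent, even if the winners are observed.
\end{itemize}

The running times are polynomial in the sample size and $k$ when each bid names a bounded number of goods. All the results concern bids rather than values; Remark~\ref{rem:values} discusses the step from one to the other.

We know of no earlier identification or estimation result for this observation model with two or more goods. The closest work is the following.

\begin{itemize}
\item For one item, identification from winners and prices is a competing risks problem~\cite{Mei81,AH02,Kom13}, and finite-sample bounds appear in~\cite{CDIZ22}. These arguments integrate along the ordered price axis, which has no counterpart for several goods. Our bounds do not improve on those of~\cite{CDIZ22} when $m=1$. Work on multi-unit auctions, such as~\cite{McA08}, typically starts from observed bids. Nonparametric identification of demand for differentiated products from market data uses instruments~\cite{BH14}.

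\item One of our tools is an exact law for the clearing prices (Lemma~\ref{lem:gamma}). Dempster~\cite{Dem72} found a Dirichlet law for the extreme vertices of his random polytopes, which correspond to logit bids (see~\cite{JGED21}). For arbitrary costs, Xu~\cite[Theorem~2]{Xu26} expresses the expected optimum of a random assignment problem through a transport problem with Dirichlet masses. Lemma~\ref{lem:gamma} is a Poisson, distributional variant of these facts, and we do not claim it as a contribution. We prove it because we need to allow unsold goods and to track who owns each bid. The proof uses the moment argument of Campi and Garatti~\cite{CG08} and an indifference graph like that of Hsu et al.~\cite{HMRRV16}. Our contribution is the solution of the inverse problem.

\item Optimal transport identifies hedonic models when the law of the unobservables is assumed known~\cite{CGHP21}. Here the reference law is forced by the auction, whatever the bid distributions are. The first stage of our estimator is the semi-dual estimator of H\"utter and Rigollet~\cite{HR21}. Divol, Niles-Weed and Pooladian~\cite{DNP22} obtained dimension-free exponents for it over Barron classes, assuming a Poincar\'e inequality for the source measure. Our price distribution can have atoms and disconnected support, so we analyze that stage directly.
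\end{itemize}

\subsection{Preliminaries}

\paragraph{Bids and clearing prices.}
Good $j\in[m]$ has $s_j\ge1$ units, and $S=\sum_js_j$. We add a good $0$, meaning ``nothing'', which has unlimited supply and whose bid and price are always $0$. A \emph{bid} is a vector $v\in((0,1]\cup\{-\infty\})^m$ with at least one finite entry. It asks for one unit of one good, and it \emph{names} $j$ if $v_j>-\infty$. The \emph{favorites} of $v$ at prices $r\in\R^m$ are the maximizers of $v_j-r_j$ over $0\le j\le m$. We write $u(v,r)$ for the maximum.

For a finite set $M$ of bids, let $W(M,s)$ be the largest value of $\sum_{v\in M}v_{\mu(v)}$ over assignments $\mu:M\to\{0,\dots,m\}$ that respect the supply. A vector $r\ge0$ \emph{supports} such an assignment if every bid receives a favorite at $r$ and every good with unsold units has price zero. We use two classical facts~\cite{SS71,GS99}. A supported assignment is optimal. An optimal assignment has a coordinatewise largest supporting vector, given by
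\begin{equation}\label{eq:price}
p_j(M)=W(M,s)-W(M,s-e_j).
\end{equation}

\paragraph{Demand.}
Let $\alpha$ be a finite measure on bids. For distinct $a,b\in\{0,\dots,m\}$, restrict $\alpha$ to the bids that name both, and take its image under $v\mapsto v_a-v_b$. We call $\alpha$ \emph{tie-free} if none of these images has an atom, and \emph{$\kappa$-smooth} if they all have densities at most $\kappa$. Define the surplus, demand and tail functions
\[
\Phi^\alpha(r)=\int u(v,r)\,d\alpha,\qquad
\Lambda^\alpha_j(r)=\alpha\{v: j\text{ is the only favorite at }r\},\qquad
T^\alpha(r)=\alpha\{v:v\not\le r\}.
\]
The \emph{fluid market} with supply $y\in\R^m$ has value
\[
V^\alpha(y)=\min_{r\in[0,1]^m}\ \Phi^\alpha(r)+y\cdot r ,
\]
and $P^\alpha(y)$ denotes a minimizer. These are the prices at which expected demand meets the supply $y$.

\begin{lemma}\label{lem:basic}
Let $\alpha$ be finite and tie-free. We omit the superscript $\alpha$.
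\begin{enumerate}
\item[(a)] $\Phi$ is convex and $C^1$, with $\nabla\Phi=-\Lambda$. Also $T=\sum_j\Lambda_j$, and $T$ on $[0,1]^m$ determines $\alpha$.
\item[(b)] A point $r\in[0,1]^m$ is a minimizer for the supply $y$ if and only if
\begin{equation}\label{eq:kkt}
\Lambda_j(r)\ge y_j\ \text{ whenever } r_j>0,\qquad \Lambda_j(r)\le y_j\ \text{ whenever } r_j<1 .
\end{equation}
If $y>0$, then $\Lambda(r)\le y$, with equality where $r_j>0$. The function $V$ is concave, and for almost every $y$ the minimizer is unique and equals $\nabla V(y)$.
\item[(c)] If $r\ge r'$ on $A\subseteq[m]$ and $r\le r'$ off $A$, then $\sum_{l\in A}\Lambda_l(r)\le\sum_{l\in A}\Lambda_l(r')$. In particular, if $\Lambda_l(r)>\Lambda_l(r')$ for every $l$ with $r_l>r'_l$, then $r\le r'$.
\item[(d)] If $\alpha$ is $2\kappa$-smooth, then $\Lambda$ is Lipschitz with constant $L=4m\kappa$, in both the sup norm and the Euclidean norm.
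\end{enumerate}
\end{lemma}

\begin{proof}
(a) At each $r$, almost every bid has exactly one favorite. So we can differentiate under the integral, and a differentiable convex function is $C^1$. The function $T(0)-T(r)$ is the distribution function of $\alpha$ after $-\infty$ is replaced by $0$.

(b) These are the first-order conditions. If $y_j>0$ then $r_j<1$, because $\Lambda_j(r)=0$ when $r_j=1$. The function $V$ is a minimum of affine functions, and every minimizer is a supergradient.

(c) A bid whose only favorite at $r$ lies in $A$ strictly prefers that good, at $r'$ as well, to every option outside $A$. For the second claim take $A=\{l:r_l>r'_l\}$.

(d) A bid can enter or leave the set defining $\Lambda_j$ only if, for some $b\ne j$, the difference $v_j-v_b$ lies between $r_j-r_b$ and $r'_j-r'_b$. With $x=r-r'$, this gives $|\Lambda_j(r)-\Lambda_j(r')|\le2\kappa\,(m|x_j|+\sum_{b\ne j}|x_b|)$.
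\end{proof}

\paragraph{Probabilistic tools.}
Let $\pi_n(x)=e^{-x}x^n/n!$ and $\gamma_s(y)=\prod_j\pi_{s_j-1}(y_j)$. Then $\gamma_s$ is the density on $\R_+^m$ of a vector $\Gamma$ with independent $\mathrm{Gamma}(s_j,1)$ coordinates. Each factor is unimodal and at most $1$. We use three standard results.
\begin{enumerate}
\item \emph{Mecke's formula}~\cite[Chapter~4]{LP17}. For a Poisson process $M$ with intensity $\nu$ and $f\ge0$, the expected sum of $f(v^1,\dots,v^t,M\setminus\{v^1,\dots,v^t\})$ over tuples of distinct points of $M$ is $\int\E f(v^1,\dots,v^t,M)\,d\nu^{\otimes t}$.
\item \emph{Uniqueness from moments.} Two finite measures on $\R_+^m$ with equal moments coincide if one of them has a finite exponential moment.
\item \emph{The Brenier--McCann theorem}~\cite{McC95}. If the gradients of two convex functions push an absolutely continuous probability measure to the same law, then they agree almost surely under that measure.
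\end{enumerate}

\paragraph{Order notation.}
Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms of $m,N,\kappa$ and $1/\eps$. Throughout, $\eps,\delta\in(0,1/2)$.

\section{Identification from Multi-item Auction Data}

We first specify what the analyst sees.

\begin{definition}[Multi-item Auction Data]\label{def:data}
Let $\nu_1,\dots,\nu_k$ be finite tie-free measures on bids, and let the supply $s$ be known. A \emph{record} $(p,q)$ is produced as follows:
\begin{enumerate}
\item each bidder $i$ independently submits a Poisson process of bids with intensity $\nu_i$;
\item the union $M$ of these bids is assigned optimally, and $p=p(M)$ is given by~\eqref{eq:price};
\item $q_{ij}$ is the number of units of good $j$ assigned to bids of bidder $i$.
\end{enumerate}
\end{definition}

We put $\nu=\sum_i\nu_i$. Functions without a superscript refer to $\nu$, and the superscript $i$ refers to $\nu_i$. A ``bidder'' may equally be an observable class of small buyers who enter at random.

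For one unit of one good, take $T^i=-\log F_i$. The top bid of bidder $i$ then has distribution function $F_i$, and a record consists of the highest bid and its owner. This is the first-price model of~\cite{CDIZ22} for continuous $F_i$, after the bids below any point where $\prod_iF_i>0$ are treated as absent.

\begin{theorem}[Identification]\label{thm:ident}
In the model of Definition~\ref{def:data}, for any single supply vector $s$, the law of $p$ determines $\nu$, and the law of $(p,q)$ determines $\nu_1,\dots,\nu_k$.
\end{theorem}

Some restriction on the dependence between different bids is necessary. With arbitrary dependence, any law of records could be reproduced by bids that name one good each. Bidder $i$ would simply place $q_{ij}$ bids on good $j$, equal to $p_j$ whenever $p_j>0$.

\subsection{Approach}

For one item, $\Lambda(p)$ is a standard exponential variable, censored at $\Lambda(0)$. On that scale, a bidder's demand grows at a rate equal to her conditional probability of being the winner. We extend both statements to several goods. Let $q_j=\sum_iq_{ij}$, and define the \emph{virtual supply} $Y$ by
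\begin{equation}\label{eq:Y}
Y_j=\Lambda_j(p)+Z_j,\qquad Z_j\sim\mathrm{Gamma}(s_j-q_j,1).
\end{equation}
Here the $Z_j$ are drawn independently given $M$, and $Z_j=0$ if good $j$ sells out.

We will see that $Y$ has density $\gamma_s$ and that $p=P(Y)$. Since $P$ is the gradient of a concave function, the price distribution determines it. The vector $Y$ then supplies the coordinates that the problem was missing: a bidder's demand for good $j$ is an integral of her winnings along the $j$-th axis. Both facts are proved by comparing \emph{all} supply vectors, although the data come from only one.

\subsection{The Joint Law of Prices and Winners}

Call $M$ \emph{generic} if distinct maps that send each bid to a good it names have distinct total values, regardless of supply. This holds almost surely. Indeed, two such maps differ at some bid $v$, and given the other bids, equality fixes a difference $v_a-v_b$.

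A \emph{skeleton} consists of a set $J\subseteq[m]$, a map $\sigma:J\to\{0,\dots,m\}$ without cycles, and bids $(v^j)_{j\in J}$, where $v^j$ names $j$ and $\sigma(j)$. It defines prices $r$ by
\[
r_l=0\quad(l\notin J),\qquad r_j=r_{\sigma(j)}+v^j_j-v^j_{\sigma(j)}\quad(j\in J).
\]
We require that, for $j\in J$, the price $r_j$ is positive and the favorites of $v^j$ at $r$ are exactly $j$ and $\sigma(j)$.

A skeleton made of distinct bids of $M$ \emph{fits} $s$ if two conditions hold. Every other bid of $M$ has exactly one favorite at $r$. The number of these other bids with favorite $j$ equals $s_j-1$ for $j\in J$, and is at most $s_j-1$ for $j\in[m]\setminus J$.

\begin{lemma}\label{lem:skel}
If $M$ is generic, exactly one skeleton fits $s$. Its price vector is $p(M)$. The optimal assignment gives good $j$ to $v^j$ for $j\in J$, and gives every other bid its favorite.
\end{lemma}

The proof is in Appendix~\ref{app:skel}.

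\begin{lemma}\label{lem:gamma}
$Y$ has density $\gamma_s$, and $p=P(Y)$ almost surely.
\end{lemma}

\begin{proof}
Consider pairs consisting of a skeleton, together with the owners of its bids, and a vector $z\ge0$ that vanishes on $J$. Let $\lambda$ be the measure on such pairs that sums over $J$, $\sigma$ and the owners $(i_j)_{j\in J}$, and integrates against $\prod_{j\in J}\nu_{i_j}(dv^j)\prod_{l\in[m]\setminus J}dz_l$. Put $y=\Lambda(r)+z$. Neither $\lambda$ nor $y$ depends on $s$.

Sum the indicator of fitting over all skeletons in $M$, and apply Mecke's formula. The numbers of remaining bids with favorites $1,\dots,m$ at $r$ are independent Poisson variables with means $\Lambda_j(r)$. A good $j\in J$ therefore contributes the factor $\pi_{s_j-1}(y_j)$. A good $j\notin J$, together with the density of $Z_j$, contributes
\begin{equation}\label{eq:binom}
\sum_{n=0}^{s_j-1}\pi_n(\Lambda_j(r))\,\pi_{s_j-1-n}(z_j)=\pi_{s_j-1}(y_j).
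\end{equation}
By Lemma~\ref{lem:skel}, the fitting skeleton and $Z$ thus have joint law $\gamma_s(y)\,d\lambda$.

It follows that $\int\gamma_s(y)\,d\lambda=1$ for every integer vector $s\ge1$. These equations say that the image of $e^{-\sum_jy_j}d\lambda$ under $y$ has the moments of $m$ independent standard exponentials. So the image of $\lambda$ is Lebesgue measure on $\R^m_+$, and $Y$ has density $\gamma_s$. Finally, $p$ satisfies~\eqref{eq:kkt} for the supply $Y$, and the minimizer is unique almost everywhere.
\end{proof}

The next lemma separates the bidders from one another. It is the basis of both identification and estimation.

\begin{lemma}[Inversion formula]\label{lem:winner}
For all $i,j$ and almost every $y\in\R^m_+$,
\begin{equation}\label{eq:inv}
\Lambda^i_j(P(y))=\int_0^{y_j}\Big(\frac{t}{y_j}\Big)^{s_j-1}\,\E\big[q_{ij}\mid Y=(t,y_{-j})\big]\,dt .
\end{equation}
Consequently, if $\xi$ is an independent standard exponential and $g$ is bounded and measurable, then
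\begin{equation}\label{eq:shift}
\E\big[q_{ij}\,g(Y+\xi e_j)\big]=\E\big[\Lambda^i_j(p)\,g(Y)\big].
\end{equation}
\end{lemma}

\begin{proof}
Write $Q=\Lambda^i_j\circ P$. Restrict $\lambda$ to the skeletons in which $j\in J$ and $v^j$ belongs to bidder $i$. The image of this restriction under $y$ has a density $\varphi\le1$ that does not depend on $s$.

Condition on the skeleton and on $Z$. The number of other bids assigned to $j$ is $s_j-1$ if $j\in J$. Otherwise it is $\mathrm{Binomial}(s_j-1,\Lambda_j(p)/Y_j)$, by~\eqref{eq:binom}. Each of these bids belongs to $i$ with probability $\Lambda^i_j(p)/\Lambda_j(p)$. Hence
\begin{equation}\label{eq:cond}
\E[q_{ij}\mid Y=y]=\varphi(y)+(s_j-1)\,Q(y)/y_j .
\end{equation}

We can compute $\E q_{ij}$ in a second way. If a bid $v$ is added to $M$, the best assignment that gives it good $l$ has value $W(M,s)+v_l-p_l(M)$. So $v$ receives its favorite at $p(M)$, and Mecke's formula gives $\E q_{ij}=\E\Lambda^i_j(p)=\int Q\gamma_s$. Comparing this with~\eqref{eq:cond}, we get for every $s$
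\[
\int\varphi\,\gamma_s=\int Q\Big(1-\frac{s_j-1}{y_j}\Big)\gamma_s=-\int Q\,\partial_j\gamma_s .
\]
Let $H(y)=\int_0^{y_j}\varphi(t,y_{-j})\,dt\le y_j$. Integration by parts shows that the left side is $-\int H\,\partial_j\gamma_s$. Now $-\partial_j\gamma_s=\gamma_s-\gamma_{s-e_j}$, where the last term is absent if $s_j=1$. Induction on $s_j$ gives $\int Q\gamma_s=\int H\gamma_s$ for all $s$. By uniqueness from moments, $Q=H$ almost everywhere.

The right side of~\eqref{eq:cond} is therefore $y_j^{1-s_j}\,\partial_j(y_j^{s_j-1}H)$, and integrating gives~\eqref{eq:inv}. For~\eqref{eq:shift}, integrate~\eqref{eq:inv} against $g\gamma_s$ and use $\gamma_s(y)(t/y_j)^{s_j-1}=\gamma_s(t,y_{-j})\,e^{-(y_j-t)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}

By Lemma~\ref{lem:gamma}, the gradient of the convex function $-V$ pushes $\gamma_s$ to the law of $-p$. By the Brenier--McCann theorem, the law of $p$ determines $\nabla V$ almost everywhere on $\R_+^m$. Since $V$ is Lipschitz and $V(0)=0$, it determines $V$ there. For $r\in[0,1]^m$ we have
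\[
\Phi(r)=\max_{y\ge0}\ V(y)-y\cdot r,
\]
with the maximum attained at $y=\Lambda(r)$. So $\Phi$ and $\Lambda$ are determined on the cube, and $\nu$ is determined by Lemma~\ref{lem:basic}(a).

Once $\Lambda$ is known, the law of $(p,q)$ determines that of $(Y,q)$. By~\eqref{eq:inv}, it then determines $\Lambda^i(P(y))$ for almost every $y\ge0$. It remains to reach the prices outside the range of $P$.

Fix $r\in[0,1]^m$ and let $y=\Lambda(r)$. Choose $y^t\to y$ outside the exceptional null set, and pass to a subsequence along which $P(y^t)\to r'$. Both $r$ and $r'$ are minimizers for the supply $y$, so $\Phi$ is affine on the segment between them. Each convex summand $\Phi^i$ is then affine on it too. A differentiable convex function has a constant gradient along any segment on which it is affine. Thus $\Lambda^i(r)=\Lambda^i(r')=\lim_t\Lambda^i(P(y^t))$ is determined, and Lemma~\ref{lem:basic}(a) gives $\nu_i$. \qed

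\section{Estimation from Multi-item Auction Data}

Following~\cite{CDIZ22}, we distinguish two goals.
\begin{itemize}
\item[$\blacktriangleright$] In the \emph{effective-support} regime we want demand at the prices that actually occur. Errors are averaged over the price vector $p$ of a fresh auction, which we denote by $\E_p$.
\item[$\blacktriangleright$] In the \emph{full-support} regime we want the whole tail function $T^i$, uniformly on $[0,1]^m$.
\end{itemize}

\begin{assumption}\label{as:main}
For known $\kappa\ge1$, $N\ge S$ and $d\le m$, the measure $\nu$ is $\kappa$-smooth, has mass at most $N$, and is carried by bids that name at most $d$ goods of $[m]$.
\end{assumption}

Taking $d=m$ places no restriction on which goods a bid names. The estimators below output measures $\hnu$ and $\hnu_i$, and we put hats on the functions derived from them. Their expected running time is polynomial in $k$ and $n^d$, where $n$ is the stated sample size.

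\begin{theorem}[Aggregate Demand from Prices]\label{thm:agg}
Under Assumption~\ref{as:main}, there is an estimator that uses the prices of $n=\tilde O\big(d\,m^2N^4\kappa^2\,\eps^{-4}\log(1/\delta)\big)$ independent records and, with probability at least $1-\delta$, satisfies
\begin{equation}\label{eq:aggguar}
\E_p\Big[\one\{p_j>0\}\,\big|\hL_j(p)-\Lambda_j(p)\big|\Big]\le\eps\qquad\text{for all }j\in[m].
\end{equation}
\end{theorem}

Prices say little about a good in large excess supply, which explains the indicator. When winners are observed, we can treat all goods and all bidders.

\begin{theorem}[Individual Demand -- Effective Support]\label{thm:eff}
Under Assumption~\ref{as:main}, there is an estimator that uses $n=\tilde O\big(d\,m^{20}N^8\kappa^8\,\eps^{-12}\log(k/\delta)\big)$ independent records and, with probability at least $1-\delta$, satisfies
\[
\E_p\big\|\hL^i(p)-\Lambda^i(p)\big\|_2^2\le\eps^2\qquad\text{for all }i\in[k].
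\]
\end{theorem}

\begin{theorem}[Bid Distributions -- Full Support]\label{thm:full}
Under Assumption~\ref{as:main}, there is an estimator that uses $n=\tilde O\big(\kappa^8e^{12N}(2N/\eps)^{O(S)}\log(k/\delta)\big)$ independent records and, with probability at least $1-\delta$, satisfies
\[
\sup_{r\in[0,1]^m}\big|\widehat T^i(r)-T^i(r)\big|\le\eps\qquad\text{for all }i\in[k].
\]
\end{theorem}

\subsection{Approach}

The proof of Theorem~\ref{thm:ident} cannot be applied to samples as it stands, for three reasons.
\begin{enumerate}
\item A general transport map in $m$ dimensions needs exponentially many samples. We use the fact that $\Phi$ is a mixture of the simple functions $u(v,\cdot)$.
\item Formula~\eqref{eq:inv} conditions on an $m$-dimensional vector. We use~\eqref{eq:shift} instead, which turns the problem into least squares.
\item That least-squares problem involves the unobserved prices $P(Y+\xi e_j)$, and $P$ may be discontinuous. We simulate these prices in the estimated fluid market and control the error by monotonicity.
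\end{enumerate}

\paragraph{Candidate measures.}
Let $1/h$ be an integer. A \emph{cell} $c$ is given by a nonempty set $U\subseteq[m]$ of size at most $d$ and integers $c_j\in[1/h]$ for $j\in U$. It consists of the bids that name exactly the goods in $U$ (and $0$), with $v_j\in((c_j-1)h,c_jh]$ for $j\in U$. We put $c_0=0$, and we identify a cell with the uniform distribution on it. There are $D\le(2m/h)^d$ cells.

Let $\cH$ be the polytope of nonnegative combinations of cells that satisfy two constraints. The total weight is at most $N$. For all distinct $a,b\in\{0,\dots,m\}$ and every integer $t$, the cells that name $a$ and $b$ and have $c_a-c_b=t$ carry weight at most $2\kappa h$.

\begin{lemma}\label{lem:hist}
Every $\alpha\in\cH$ is $2\kappa$-smooth. If $\beta\le\nu$, then the combination $\beta^h$ with the same cell masses as $\beta$ lies in $\cH$, and everywhere $|\Phi^{\beta^h}-\Phi^\beta|\le Nh$ and $\|\Lambda^{\beta^h}-\Lambda^\beta\|_\infty\le Lh$, where $L=4m\kappa$.
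\end{lemma}

\begin{proof}
Within a cell, $v_a-v_b$ equals $h(c_a-c_b)$ plus a triangular or uniform variable. The translates of that variable's density by $h\mathbb Z$ sum to $1/h$, which proves the first claim. On the cells with $c_a-c_b=t$, the difference $v_a-v_b$ lies in an interval of length $2h$, so $\beta^h\in\cH$.

Moving a bid within its cell changes $u(v,r)$ by at most $h$. It affects $\Lambda_j(r)$ only if $v_j-v_b$ is within $2h$ of $r_j-r_b$ for one of the $m$ options $b\ne j$. Such bids have mass at most $4m\kappa h$.
\end{proof}

\paragraph{The estimator.}
Given $h$ and a tolerance $\eta$, take two batches of $n_0=\lceil h^{-2}\log(12kD^2/\delta)\rceil$ records.
\begin{enumerate}
\item Using the prices $p^1,\dots,p^{n_0}$ of the first batch, find $\hnu\in\cH$ that maximizes, up to $Nh$, the concave function
\[
\Psi_{n_0}(\alpha)=\E V^\alpha(\Gamma)-\frac1{n_0}\sum_{t}\Phi^\alpha(p^t).
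\]
\item For each record $(p,q)$ of the second batch and each good $j$, draw a standard exponential $\xi$ and put $z=\hL(p)+\xi e_j$. Find prices $\hr^{\,j}$ with $0\le\hr^{\,j}\le p$ such that
\begin{equation}\label{eq:akkt}
\hL_l(\hr^{\,j})\ge z_l-\eta\ \text{ if }\hr^{\,j}_l>0,\qquad
\hL_l(\hr^{\,j})\le z_l+\eta\ \text{ if }\hr^{\,j}_l<p_l .
\end{equation}
\item For each bidder $i$, find $\hnu_i\in\cH$ that minimizes, up to $N^2h$, the average over the second batch of the convex quadratic
\[
\ell_i(\alpha)=\sum_{j=1}^m\Big(\Lambda^\alpha_j(p)^2-2\,q_{ij}\,\Lambda^\alpha_j(\hr^{\,j})\Big).
\]
\end{enumerate}
Appendix~\ref{app:time} describes the computation. The optimization in Step~1 is randomized and fails with probability at most $\delta/3$.

\subsection{Proof of Theorem~\ref{thm:agg}}

Only Step~1 is needed here. We measure how well the true prices clear the estimated market in two ways. For $y>0$ and $r=P(y)$, define the \emph{gap} and the \emph{residuals}
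\[
G(y)=\widehat\Phi(r)+y\cdot r-\widehat V(y)\ \ge0,\qquad
R_j(y)=\begin{cases}|\hL_j(r)-y_j| & \text{if } r_j>0,\\ (\hL_j(r)-y_j)^+&\text{if } r_j=0.\end{cases}
\]

\begin{lemma}\label{lem:gap}
With probability at least $1-2\delta/3$, the estimate $\hnu$ satisfies $\E G(\Gamma)\le5Nh$.
\end{lemma}

\begin{proof}
Let $\Psi(\alpha)=\E V^\alpha(\Gamma)-\E_p\Phi^\alpha(p)$. By Lemma~\ref{lem:gamma}, $\Psi(\nu)=\E[\Gamma\cdot P(\Gamma)]$, and so $\E G(\Gamma)=\Psi(\nu)-\Psi(\hnu)$.

For each cell $c$ we have $\Phi^c(p)\in[0,1]$. By Hoeffding's inequality, with probability at least $1-\delta/3$ all $D$ empirical means of these variables are within $h$ of their expectations. Then $|\Psi_{n_0}-\Psi|\le Nh$ on $\cH$, so $\Psi(\hnu)\ge\Psi(\nu^h)-3Nh$ if the optimization succeeds. Lemma~\ref{lem:hist} gives $\Psi(\nu^h)\ge\Psi(\nu)-2Nh$.
\end{proof}

From now on we fix an estimate $\hnu$ with this property.

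\begin{lemma}\label{lem:resid}
Let $\zeta>0$ and $j\in[m]$.
\begin{enumerate}
\item[(a)] If $P_j(y)\notin(0,\zeta)$, then $G(y)\ge\frac12R_j(y)\min\{\zeta,R_j(y)/L\}$.
\item[(b)] $\Pr(0<P_j(\Gamma)<\zeta)\le L\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $f(r)=\widehat\Phi(r)+y\cdot r$ has an $L$-Lipschitz gradient. Its minimum over $\R^m_+$ is $\widehat V(y)$, because capping a price at $1$ does not increase $f$. Starting from $P(y)$, move coordinate $j$ downhill by $t=\min\{\zeta,R_j/L\}$. The point stays in $\R^m_+$, and $f$ drops by at least $tR_j-Lt^2/2\ge tR_j/2$.

(b) Let $y,y'>0$ differ only in coordinate $j$, and suppose their minimizers $r,r'$ have $r_j,r'_j\in(0,\zeta)$. Optimality gives $\langle y-\Lambda(r),r'-r\rangle\ge0$ and $\langle y'-\Lambda(r'),r-r'\rangle\ge0$. Combining these with the co-coercivity of the $L$-Lipschitz gradient of the convex function $\Phi$, we get
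\[
(y_j-y'_j)^2\le\|\Lambda(r)-\Lambda(r')\|_2^2\le L\langle\Lambda(r)-\Lambda(r'),r'-r\rangle\le L(y_j-y'_j)(r'_j-r_j).
\]
So $|y_j-y'_j|\le L\zeta$. Given $\Gamma_{-j}$, the event thus confines $\Gamma_j$ to an interval of length $L\zeta$, and the density of $\Gamma_j$ is at most $1$.
\end{proof}

If $p_j>0$, then $R_j(Y)=|\hL_j(p)-\Lambda_j(p)|\le N$. If moreover $p_j\ge\zeta$, part~(a) gives $R_j\le\sqrt{2LG}+2G/\zeta$. The left side of~\eqref{eq:aggguar} is therefore at most
\[
\sqrt{10LNh}+10Nh/\zeta+NL\zeta .
\]
For $\zeta=\sqrt{10h/L}$, this is at most $10N\sqrt{Lh}$. Taking $1/h=\lceil100N^2L/\eps^2\rceil$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

We choose
\begin{equation}\label{eq:par}
\eta=\frac{\eps^2}{42\,m^2NL},\qquad \frac1h=\Big\lceil\frac{10NL}{\eta^3}\Big\rceil ,
\end{equation}
which gives the stated sample size. For the analysis, attach the virtual supply $Y$ to each record of the second batch. Let $r^j=P(Y+\xi e_j)$, with the same $\xi$ as in Step~2. These are the prices that Step~2 tries to simulate.

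\subsubsection{Accuracy of the Simulated Prices}

\begin{lemma}\label{lem:sim}
For every bidder $i$, we have $\E\sum_jq_{ij}\|\hr^{\,j}-r^j\|_\infty\le10\,m^2N\eta$.
\end{lemma}

\begin{proof}
Let $B=\{y>0:\max_lR_l(y)>\eta\}$. By Lemma~\ref{lem:resid} with $\zeta=\eta/L$, Markov's inequality and~\eqref{eq:par},
\begin{equation}\label{eq:bad}
\Pr(\Gamma\in B)\le m\eta+\frac{2L\cdot5Nh}{\eta^2}\le2m\eta .
\end{equation}
Let $\mathbf e$ be the all-ones vector, and define
\[
w(y)=\sum_l\Big(\hP_l(y-3\eta\mathbf e)-\hP_l(y+3\eta\mathbf e)\Big).
\]
Each term is nonnegative, by~\eqref{eq:kkt} and Lemma~\ref{lem:basic}(c). Shifting a unimodal density bounded by $1$ through a distance $x$ changes it by at most $x$ in total variation. The laws of $\Gamma\pm3\eta\mathbf e$ are therefore within $6m\eta$ of each other. Since $\hP_l\in[0,1]$, we get
\begin{equation}\label{eq:w}
\E w(\Gamma)\le6m^2\eta .
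\end{equation}

Fix $j$, and put $Y'=Y+\xi e_j$, $r^-=\hP(Y'+3\eta\mathbf e)$ and $r^+=\hP(Y'-3\eta\mathbf e)$. We claim that if $Y,Y'\notin B$, then both $r^j$ and $\hr^{\,j}$ lie between $r^-$ and $r^+$. In that case the following hold for every $l$.
\begin{enumerate}
\item[(i)] By~\eqref{eq:kkt}, $\hL_l(r^-)\ge Y'_l+3\eta$ if $r^-_l>0$, and $\hL_l(r^+)\le Y'_l-3\eta$ if $r^+_l<1$.
\item[(ii)] By the definition of $B$, $\hL_l(r^j)\le Y'_l+\eta$ always, and $\hL_l(r^j)\ge Y'_l-\eta$ if $r^j_l>0$. The same holds with $(p,Y)$ in place of $(r^j,Y')$.
\item[(iii)] By~\eqref{eq:akkt} and the statement about $p$ in (ii), $\hL_l(\hr^{\,j})\ge Y'_l-2\eta$ if $\hr^{\,j}_l>0$, and $\hL_l(\hr^{\,j})\le Y'_l+2\eta$ if $\hr^{\,j}_l<p_l$.
\end{enumerate}
We now apply the second part of Lemma~\ref{lem:basic}(c) to $\hnu$ several times. Let $r$ be $r^j$ or $\hr^{\,j}$. If $r_l>r^+_l$, then $r_l>0$ and $r^+_l<1$, so $\hL_l(r)>\hL_l(r^+)$. Hence $r\le r^+$. In the same way, (i) and (ii) give $r^-\le r^j$, and also $r^-\le p$ because $Y\le Y'$. Finally, if $r^-_l>\hr^{\,j}_l$, then $r^-_l>0$ and $\hr^{\,j}_l<p_l$, so $\hL_l(r^-)>\hL_l(\hr^{\,j})$. Hence $r^-\le\hr^{\,j}$, and the claim follows.

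In all cases, then,
\[
\|\hr^{\,j}-r^j\|_\infty\le\one_B(Y)+(\one_B+w)(Y+\xi e_j).
\]
Multiply by $q_{ij}$, sum over $j$, and apply~\eqref{eq:shift} to the second term. Both $\sum_jq_{ij}$ and $\sum_j\Lambda^i_j(p)$ are at most $N$. By~\eqref{eq:bad} and~\eqref{eq:w}, the expectation is at most $N(4m\eta+6m^2\eta)$.
\end{proof}

\subsubsection{Completing the Proof}

Let $\ell^*_i$ be $\ell_i$ with $r^j$ in place of $\hr^{\,j}$. Applying~\eqref{eq:shift} with $g=\Lambda^\alpha_j\circ P$ gives
\[
\E\,\ell^*_i(\alpha)=\E_p\|\Lambda^\alpha(p)-\Lambda^i(p)\|_2^2-\E_p\|\Lambda^i(p)\|_2^2 .
\]
By Lemmas~\ref{lem:basic}(d), \ref{lem:hist} and~\ref{lem:sim}, every $\alpha\in\cH$ satisfies $|\E\ell_i(\alpha)-\E\ell^*_i(\alpha)|\le20m^2NL\eta$.

In terms of the cell weights $\alpha_c$,
\[
\ell_i(\alpha)=\sum_{c,c'}\alpha_c\alpha_{c'}\big\langle\Lambda^c(p),\Lambda^{c'}(p)\big\rangle-2\sum_c\alpha_c\sum_jq_{ij}\Lambda^c_j(\hr^{\,j}).
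\]
The $D^2$ inner products lie in $[0,1]$, and the $kD$ sums over $j$ lie in $[0,N]$. By Hoeffding's inequality, with probability at least $1-\delta/3$ all their empirical means are accurate to within $h$ and $Nh$, respectively. The empirical mean of $\ell_i$ is then within $3N^2h$ of $\E\ell_i$, for all $i$ and throughout $\cH$.

Comparing $\hnu_i$ with $\nu_i^h\in\cH$, and using Lemma~\ref{lem:hist} and~\eqref{eq:par}, we conclude that
\[
\E_p\|\hL^i(p)-\Lambda^i(p)\|_2^2\le mL^2h^2+7N^2h+40m^2NL\eta\le42m^2NL\eta=\eps^2 .
\]
The failure probabilities sum to at most $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:full}}

The price distribution can avoid large parts of the cube, but $\Gamma$ visits every box in the orthant. This lets us pass from average error to uniform error without a lower bound on any density.

Let $\theta=\eps/(3m)$ and $\tau=e^{-N-1}(\theta/(mN))^S$. Apply Theorem~\ref{thm:eff} with accuracy $\tau\theta/(2\sqrt m)$. Since $m\le S\le N$, this takes the stated number of records, and it gives $\E_p\|\hL^i(p)-\Lambda^i(p)\|_1<\tau\theta$.

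If $a\ge0$ and $\sum_la_l\le N$, then the open box $\prod_l(a_l,a_l+\theta/m)$ has $\gamma_s$-probability at least
\[
e^{-N-1}\prod_l\frac{(\theta/m)^{s_l}}{s_l!}\ge\tau .
\]
So the box contains a point $y'$ whose prices $r'=P(y')$ satisfy
\begin{equation}\label{eq:goodpt}
\|\hL^i(r')-\Lambda^i(r')\|_1\le\theta .
\end{equation}
Now fix $r\in[0,1]^m$ and let $y=\Lambda(r)$.

\paragraph{Upper bound.}
Take $a=y$. Since $y'>y$, parts (b) and (c) of Lemma~\ref{lem:basic} give $r'\le r$ and $T(r')\le\sum_ly'_l\le T(r)+\theta$. Because $\nu_i\le\nu$, we also have $T^i(r')\le T^i(r)+\theta$. By~\eqref{eq:goodpt},
\[
\widehat T^i(r)\le\widehat T^i(r')\le T^i(r)+2\theta .
\]

\paragraph{Lower bound.}
Take $a_l=(y_l-2\theta)^+$, and let $A=\{l:r_l\ge r'_l\}$. The same lemma gives $\sum_{l\in A}(y'_l-y_l)\ge0$. Every term is less than $\theta/m$, and a term with $y_l\ge2\theta$ would be less than $-\theta$. So $y_l<2\theta$ for all $l\in A$. For $l\notin A$ we have $r'_l>0$, and hence $\Lambda_l(r')=y'_l\ge y_l-2\theta$.

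Let $X$ be the set of bids whose only favorite at $r'$ lies in $[m]\setminus A$. Then $X\subseteq\{v:v\not\le r\}$, and the last two bounds give $\nu(X)\ge T(r)-2m\theta$. It follows that $\nu_i(X)\ge T^i(r)-2m\theta$. By~\eqref{eq:goodpt},
\[
\widehat T^i(r)\ge\hnu_i(X)\ge\nu_i(X)-\theta\ge T^i(r)-3m\theta .
\]
Since $3m\theta=\eps$, the theorem follows. \qed

\begin{remark}[Both exponentials are needed]
Let $m=k=1$ and $\kappa=O(N)$. We argue as in the lower bound of~\cite{CDIZ22}. For $S=1$, spread mass $N-1$ over $(1/2,1]$, and spread unit mass over either $(0,1/4]$ or $(1/4,1/2]$. The two records can be coupled to differ with probability at most $e^{1-N}$. For general $S$, let $\nu$ be mass $3\eps$ spread over either $(0,1/2]$ or $(1/2,1]$. The records can be coupled to differ only when at least $S$ bids arrive, which has probability at most $(3\eps)^S$.
\end{remark}

\subsection{Lower Bound for Effective-Support Estimation}

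For one item, the effective-support sample complexity scales as $\eps^{-2}$~\cite{CDIZ22}. With many goods, that rate is incompatible with polynomial dependence on $m$.

\begin{theorem}\label{thm:lb}
For every $d\ge1$ there are $c_d,c'_d>0$ with the following property. Let $m\ge d$, $k=1$, $s=(1,\dots,1)$ and $\eps=c_d\,m^{-1}\binom md^{-1/2}$. There are $N=O(m\log2m)$ and $\kappa=O(\log2m)$ such that any estimator that achieves~\eqref{eq:aggguar} with probability $9/10$, in every model satisfying Assumption~\ref{as:main}, needs at least $c'_d\,(m\eps)^{-4}$ records.
\end{theorem}

Here $\eps$ is of order $m^{-1-d/2}$. Taking $d$ large rules out every sample bound $C_d(mN\kappa)^a\eps^{-b}$ with $b<4$ and $a,b$ independent of $d$. The guarantee of Theorem~\ref{thm:eff} implies~\eqref{eq:aggguar} when $k=1$, so the lower bound applies to it as well.

\begin{proof}
In this setting $q$ is a function of $p$, so it suffices to consider prices.

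\emph{Construction.} The base model has only bids that name one good. For each good, their density is $2\log(2m)$ on $(0,1/2]$ and $1$ on $(1/2,1]$. In this model the prices are independent, and each has density $e^{x-1}$ on $(1/2,1)$. The event $\mathcal A$ that all prices are positive has probability at least $1/2$.

Fix a smooth function $g\ne0$, supported inside $(1/2,1)$, with $|g|,|g'|\le1$ and $\int g(x)e^x\,dx=0$. Let $K=\binom md$, and let $\omega\in\{\pm1\}^K$ be indexed by the $d$-subsets $U$ of $[m]$. Model $\omega$ adds to the base model, for each $U$, bids that name exactly the goods in $U$, with density
\[
\frac1K\Big(1+\omega_U\prod_{j\in U}g'(v_j)\Big)\qquad\text{on }(0,1]^U .
\]
The added mass is $1$, and Assumption~\ref{as:main} holds with the stated $N$ and $\kappa$. Up to a function that does not depend on $\omega$, the tail function is
\begin{equation}\label{eq:Tomega}
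T_\omega(r)=-\frac1K\sum_U\omega_U\prod_{j\in U}g(r_j).
\end{equation}

\emph{One sign is hard to detect.} Consider the face of the cube on which exactly the prices in $J$ are positive. Since $\Phi$ is strongly convex on the cube, the Lipschitz map $(r_J,z)\mapsto\Lambda(r)+z$, with $z\ge0$ vanishing on $J$, is injective. By Lemma~\ref{lem:gamma} and a change of variables, the density of $p$ on this face is
\[
e^{-T_\omega(r)}\det\nabla^2_J\Phi(r).
\]
The Hessian is a diagonal matrix that dominates the identity, plus one positive semidefinite matrix for each $U$. The bids for $U$ form a $(2/K)$-smooth measure, so their matrix has at most $d$ nonzero diagonal entries, each at most $2d/K$.

If $A\succeq I$ and $A'\succeq0$, then $0\le\log\det(A+A')-\log\det A\le\operatorname{tr}A'$. This has two consequences. First, the density in model $\omega$ is at least $1/e$ times the base density. Second, flipping one sign changes the log density by at most $C/K$, where $C=2d^2+2$. By Hoeffding's lemma, the Kullback--Leibler divergence between neighboring models is then at most $C^2/(2K^2)$ per record.

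Suppose that $n\le K^2/C^2$. By Pinsker's inequality, samples from neighboring models are within $1/2$ in total variation. So, as in Assouad's lemma, any estimate $\widehat\omega$ gets at least $K/4$ signs wrong in expectation when $\omega$ is uniform.

\emph{A good estimate recovers most signs.} Take norms under the base model conditioned on $\mathcal A$. If~\eqref{eq:aggguar} holds, then $\|\sum_j\hL_j-T_\omega\|_1\le2em\eps$. Let $\widehat\omega$ minimize this distance. Then $f=T_{\widehat\omega}-T_\omega$ satisfies $\|f\|_1\le4em\eps$.

The variables $g(p_j)$ are independent, centered and bounded by $1$, and their standard deviation is at least an absolute constant $\varsigma>0$. If $t$ signs are wrong, then~\eqref{eq:Tomega} gives $\|f\|_2\ge2\varsigma^d\sqrt t/K$. By hypercontractivity~\cite[Chapter~10]{OD14}, a multilinear polynomial of degree $d$ in such variables satisfies $\|f\|_4\le(4/\varsigma)^d\|f\|_2$. H\"older's inequality then gives $\|f\|_1\ge(\varsigma/4)^{2d}\|f\|_2$.

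For small enough $c_d$, these bounds force $t\le K/16$. The expected number of wrong signs is then at most $K/16+K/10<K/4$, a contradiction. Hence $n>K^2/C^2=c_d^4C^{-2}(m\eps)^{-4}$.
\end{proof}

\subsection{Counterfactual Payments and Values}

\begin{remark}[Vickrey payments]
Demand on the effective support is enough to compare pricing rules, with the bids held fixed. Consider the Vickrey auction that treats each bid as a separate buyer, whose outcome is also that of the multi-item English auction~\cite{DGS86}. A bid $v$ that wins good $j$ pays $p_j(M\setminus\{v\})$. By Mecke's formula, the bids of bidder $i$ pay $\E_p\langle\Lambda^i(p),p\rangle$ in expectation. Under Assumption~\ref{as:main}, substituting the estimate from Theorem~\ref{thm:eff} changes this by at most $\sqrt m\,\eps$.
\end{remark}

\begin{remark}[From bids to values]\label{rem:values}
If buyers take prices as given, their bids are their values. Suppose instead that each bid is the best response of a separate risk-neutral buyer with quasilinear utility. A bid $v$ wins the goods with probabilities $x(v)$ and has expected payment $t(v)$. Both functions are determined by $\nu$, so Theorem~\ref{thm:ident} identifies them. Suppose they are differentiable at an interior bid $v$, and that the Jacobian $\nabla x(v)$ is invertible on the named goods. The first-order condition then gives the buyer's values for those goods as $\nabla x(v)^{-\top}\nabla t(v)$, as in~\cite{GPV00}. We prove no finite-sample bound for this step.
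\end{remark}

\section{Conclusion}

With tie-free Poisson bids and highest clearing prices, the winners and prices of a multi-item auction determine how every bidder substitutes between the goods. Under a density bound, the part of this information that concerns typical prices can be learned from polynomially many auctions.

Several questions remain open. We do not know whether the lowest clearing prices, which extend the second-price auction, identify the bid distributions. Nor do we cover a fixed set of asymmetric bidders who submit exactly one bid each. For individual demand, the best exponent of $1/\eps$ lies between $4$ and $12$. Finally, our running time is exponential in the number of goods that a bid may name.

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:skel}}\label{app:skel}

\paragraph{Uniqueness.}
Suppose a skeleton fits $s$. Its prices $r$ support the assignment described in the lemma. That assignment is therefore the unique optimal one, and $J$ is its set of sold-out goods. Any supporting vector $r'$ vanishes off $J$ and satisfies $r'_j\le r'_{\sigma(j)}+v^j_j-v^j_{\sigma(j)}$ on $J$. Since $\sigma$ has no cycles, $r'\le r$. So $r=p(M)$. Finally, $v^j$ is the only bid assigned to $j$ that has two favorites at $p(M)$, and $\sigma(j)$ is its other favorite. Thus $M$ and $s$ determine the skeleton.

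\paragraph{Existence.}
Let $\mu$ be the optimal assignment, let $J$ be its set of sold-out goods, and let $p=p(M)$. For $j\in J$ we have $p_j>0$. Otherwise an optimal assignment for the supply $s-e_j$ would be a second optimal assignment for $s$.

On the nodes $0,\dots,m$, draw an arc $a\to b$ with label $v$ whenever $\mu(v)=a$ and $b\ne a$ is also a favorite of $v$ at $p$. Every $j\in J$ has a directed path to a node outside $J$. If not, the nodes reachable from $j$ would form a subset of $J$ that no arc leaves. Raising their prices by a small common amount would then give a supporting vector larger than $p$.

For each $j\in J$, let $j\to\sigma(j)$ be the first arc of a shortest such path, and let $v^j$ be its label. The map $\sigma$ has no cycles, and the bids $v^j$ are distinct. They form a fitting skeleton provided that there are no other arcs.

To check this, contract the nodes outside $J$, which all have price zero, to a single root. The chosen arcs then form a spanning tree. Any further arc closes an undirected cycle, possibly a loop. An arc between $a$ and $b$ with label $v$ gives the equation $v_a-v_b=p_a-p_b$. Summing these around the cycle, we find that a nonempty sum of differences $v_a-v_b$ vanishes.

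A label can occur twice in the cycle only if the further arc is $j\to b$ with label $v^j$ and $b\ne\sigma(j)$. In that case the two arcs meet at $j$, and their terms merge into the single difference $\pm(v^j_b-v^j_{\sigma(j)})$. So in every case the vanishing sum consists of differences $v_a-v_b$ with $a\ne b$, taken from distinct bids. This gives two distinct maps with the same total value, which contradicts genericity. \qed

\subsection{Running Time}\label{app:time}

We count arithmetic operations and exponential random draws at unit cost. Let $F_j$ be the distribution function of $v_j$ in a cell $c$ with named set $U$. Then
\[
\Phi^c(r)=\int_0^\infty\Big(1-\prod_{j\in U}F_j(r_j+t)\Big)\,dt .
\]
This function and its gradient are one-dimensional integrals of piecewise polynomials, so they can be evaluated exactly. The polytope $\cH$ has $D$ variables and $O(D+m^2/h)$ constraints.

In Step~1, given the current $\alpha$, draw $\Gamma$ and find a point $r$ that minimizes $\Phi^\alpha(r)+\Gamma\cdot r$ over the cube up to $Nh/2$. For every $\alpha'$,
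\[
V^{\alpha'}(\Gamma)\le V^\alpha(\Gamma)+\sum_c(\alpha'_c-\alpha_c)\,\Phi^c(r)+Nh/2 .
\]
This yields a stochastic $(Nh/2)$-supergradient of $\Psi_{n_0}$ with entries in $[-1,1]$. Projected stochastic supergradient ascent with averaging therefore reaches accuracy $Nh$, with probability at least $1-\delta/3$, in $O(Dh^{-2}\log(1/\delta))$ iterations.

In Step~2, run projected gradient descent with step size $1/L$ on $\widehat\Phi(r)+z\cdot r$ over the box $[0,p]$. Stop after the first step of length at most $\eta/(2L)$. At the resulting point, the negative gradient is within $\eta$ of the normal cone of the box, which gives~\eqref{eq:akkt}. Each earlier step lowers the objective by at least $\eta^2/(8L)$, and the objective varies by at most $2N+\xi$ over the box.

Step~3 consists of $k$ convex quadratic programs over $\cH$. Since $D\le(2m/h)^d$, and $m$, $N$, $L$, $1/\eta$ and $1/h$ are all at most $n$, the total expected time is polynomial in $k$ and $n^d$.

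\end{document}
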